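# A Short Proof of Existence and Convergence for the LiGME Model with Smooth Convex Data Fidelity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main theorems of [Yata Kume Yamada 2025] on the constrained LiGME model with a general convex data fidelity function, with the same hypotheses and constants. Existence of a minimizer follows from one midpoint inequality, which bounds the underlying convex cost by three times the enhanced cost plus a constant. Convergence of the proximal splitting algorithm follows from the differentiability of the generalized Moreau envelope, a completion of squares and the descent lemma. The proofs use no recession functions, generalized Hessians, block inverses or maximal monotonicity.

## 1 Introduction

A signal $x^\star$ observed through $y=Ax^\star+\varepsilon$ is often estimated by minimizing a convex cost
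$$J_0(x):=f(Ax)+\mu\Psi(Lx),\tag{1.1}$$
where $f$ reflects the noise and $\Psi\circ L$ reflects prior knowledge such as sparsity. A convex $\Psi$, such as the $\ell_1$ norm, shrinks large components. The *generalized Moreau enhancement (GME)* reduces this bias by replacing $\Psi$ with
$$\Psi_B:=\Psi-E,\qquad E(u):=\min_{v}\Big[\Psi(v)+\tfrac12\|B(u-v)\|^2\Big].\tag{1.2}$$
Selesnick [1] introduced this construction for the $\ell_1$ norm. It was extended to the *linearly involved GME (LiGME) model* in [2], and constraints were added in [3]. These works take $f$ to be quadratic. Yata, Kume and Yamada [4] (see also the announcement [5]) treat the following general case.

**Problem 1** (Constrained LiGME model with convex data fidelity). Let $\mathcal X,\mathcal Y,\mathcal Z,\widetilde{\mathcal Z},\mathcal W$ be Euclidean spaces. The data are:

- linear maps $A:\mathcal X\to\mathcal Y$, $L:\mathcal X\to\mathcal Z$, $B:\mathcal Z\to\widetilde{\mathcal Z}$, $C:\mathcal X\to\mathcal W$, and a weight $\mu>0$;
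- a convex function $f:\mathcal Y\to\mathbb R$ and a coercive function $\Psi\in\Gamma_0(\mathcal Z)$;
- a closed convex set $\Delta\subset\mathcal W$ such that $\Omega:=C^{-1}(\Delta)$ meets $\operatorname{dom}(\Psi\circ L)$.

The task is to
$$\underset{x\in\Omega}{\text{minimize}}\quad J(x):=f(Ax)+\mu\Psi_B(Lx).\tag{1.3}$$
We write $\mathcal S$ for the set of minimizers.

Under an overall convexity condition, [4, Theorem 1] gives four sufficient conditions for $\mathcal S\neq\emptyset$. Then [4, Theorem 2] expresses $\mathcal S$ through the fixed points of an explicit averaged operator, whose iteration needs no inner loops. The proofs rest on Appendices A–E of [4], and we know of no other proofs in this generality. This paper answers two questions.

- **(Q1)** Can existence be obtained from a direct comparison of $J$ with $J_0$?
- **(Q2)** Can the convergence theorem, including its averagedness constant, be obtained from elementary inequalities?

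**Remark 1** (Related works on the two questions).

(a) The existence proof in [4] analyzes the recession function of $J$ and applies a theorem of Auslender [6]. Existence for a related least squares model is studied in [7]. The closest argument to ours that we know is due to Zhang and Yamada [8]. For an $\ell_1$ model with a special $B$, they bound the data term minus the envelope from below. That difference can be unbounded below in Problem 1. Our observation is that it becomes bounded below once the data term is doubled.

(b) The algorithm of [4] is of Condat–Vũ type [9, 10]. The use of a block metric for such methods goes back to He and Yuan [11]. Lorenz and Pock [12], Valkonen [13] and Giselsson [14] prove convergence by combining monotonicity with a three-point inequality, and we use the same scheme. They derive that inequality from cocoercivity. We derive it from the descent lemma, by a variant of the textbook argument in [15, Theorem 2.1.5], so that the metric never has to be inverted.

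(c) The differentiability of $E$ is a known property of infimal convolutions; see [1] for the $\ell_1$ case and [16, Chapter 18]. We include a proof, and use it in place of the conjugate calculus in [4].

Section 2 lists the textbook facts that we use. Section 3.1 answers (Q1) and Section 3.2 answers (Q2). The appendices contain the remaining proofs. No result of [4] is used.

## 2 Preliminaries

### 2.1 Notation

Products of Euclidean spaces carry the sum of the inner products. For a linear map $M$, we write $M^*$ for its adjoint, $\|M\|$ for its operator norm and $\operatorname{null}M$ for its kernel. A self-adjoint positive definite map $P$, written $P\succ0$, defines $\langle a,b\rangle_P:=\langle Pa,b\rangle$ and the norm $\|\cdot\|_P$. Our $L,C,d,P$ are the $\mathfrak L,\mathfrak C,\mathfrak d,\mathfrak P$ of [4].

The class $\Gamma_0(\mathcal H)$ consists of the proper lower semicontinuous convex functions on $\mathcal H$. The conjugate, subdifferential and proximity operator of $\varphi$ are $\varphi^*$, $\partial\varphi$ and $\operatorname{Prox}_\varphi$. We call $\varphi$ *coercive* if $\varphi(x)\to\infty$ as $\|x\|\to\infty$. The indicator function of $\Delta$ is $\iota_\Delta$, and $\operatorname{Proj}_\Delta=\operatorname{Prox}_{\iota_\Delta}$.

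A set is *asymptotically multipolyhedral* if it equals $D+K$ with $D$ compact and $K$ a polyhedral cone. A map is *$\alpha$-averaged*, for $\alpha\in(0,1)$, if it equals $(1-\alpha)\operatorname{Id}+\alpha R$ with $R$ nonexpansive.

### 2.2 Selected elements in convex analysis

By definition, $x$ minimizes $\varphi$ exactly when $0\in\partial\varphi(x)$. Adding two subgradient inequalities shows that $\partial\varphi$ is *monotone*: $\langle u_1-u_2,x_1-x_2\rangle\ge0$ whenever $u_i\in\partial\varphi(x_i)$.

**Fact 1.** Let $\varphi\in\Gamma_0(\mathcal H)$.

(a) ([16, Proposition 11.15]). If $\varphi$ is coercive, it attains its minimum.

(b) ([16, Corollaries 13.38 and 16.30]). We have $\varphi^*\in\Gamma_0(\mathcal H)$, and $u\in\partial\varphi(x)\iff x\in\partial\varphi^*(u)$.

(c) ([16, Propositions 16.44 and 24.8]). We have $p=\operatorname{Prox}_\varphi(x)\iff x-p\in\partial\varphi(p)$, and $\operatorname{Prox}_{\varphi^*}=\operatorname{Id}-\operatorname{Prox}_\varphi$.

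(d) (Descent lemma [15, Lemma 1.2.3]). If $\varphi$ has a $\beta$-Lipschitz gradient on $\mathcal H$, then $\varphi(x+r)\le\varphi(x)+\langle\nabla\varphi(x),r\rangle+\frac\beta2\|r\|^2$ for all $x,r$.

(e) ([17, Theorem 19.3]). A linear image of a polyhedral set is polyhedral, hence closed.

**Fact 2.** Let $\varphi\in\Gamma_0(\mathcal H)$, and let $g:\mathcal H\to\mathbb R$ be differentiable with $\varphi+g$ convex. Then $\partial(\varphi+g)=\partial\varphi+\nabla g$.

*Proof.* Both sides are empty outside $\operatorname{dom}\varphi$. At a point $x$ of its domain, a convex function has monotone difference quotients. So $p$ is a subgradient exactly when $\langle p,r\rangle$ is at most the one-sided derivative in direction $r$, for every $r$. Adding $g$ shifts that derivative by $\langle\nabla g(x),r\rangle$. ∎

## 3 Existence of minimizer and convergence of proximal splitting type algorithm

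### 3.1 Comparison with convex model and existence of minimizer

The *overall convexity condition* of [4] is
$$(C_1):\qquad d:=f\circ A-\tfrac\mu2\|BL\,\cdot\,\|^2\ \text{ is convex.}$$
Let $V(u)$ denote the set of points $v$ attaining the minimum in (1.2).

**Proposition 1** (Gradient of the envelope). Consider Problem 1.

(a) For every $u\in\mathcal Z$,
$$\emptyset\ne V(u)=\{v\mid B^*B(u-v)\in\partial\Psi(v)\}.\tag{3.1}$$
The function $E$ is differentiable, with $\nabla E(u)=B^*B(u-v)$ for every $v\in V(u)$. The function $\Psi_B$ is nonnegative and lower semicontinuous, with $\operatorname{dom}\Psi_B=\operatorname{dom}\Psi$.

(b) Under $(C_1)$ we have $J\in\Gamma_0(\mathcal X)$. If $f$ is also differentiable, then for every $x\in\mathcal X$ and every $v\in V(Lx)$,
$$\partial J(x)=\nabla d(x)+\mu L^*B^*Bv+\mu\,\partial(\Psi\circ L)(x).\tag{3.2}$$

*Proof.* See Appendix A. ∎

The next estimate shows that each sublevel set of $J$ lies in a sublevel set of $J_0$.

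**Proposition 2** (Comparison with the convex cost). In Problem 1, suppose that $(C_1)$ holds and that $f\circ A$ is bounded below. Then there is $c\in\mathbb R$ such that
$$J_0\le3J+c\quad\text{on }\mathcal X.\tag{3.3}$$

*Proof.* See Appendix B. ∎

**Theorem 1** (Existence of a minimizer [4, Theorem 1]). In Problem 1 under $(C_1)$, each of the following implies $\mathcal S\ne\emptyset$:

(i) $f$ is coercive and $\Omega$ is asymptotically multipolyhedral;

(ii) $f$ is coercive and $\operatorname{null}A\cap\operatorname{null}L=\{0\}$;

(iii) $f$ is bounded below and $\operatorname{null}L=\{0\}$;

(iv) $\Omega$ is bounded.

*Proof.* Take $x_k\in\Omega\cap\operatorname{dom}J$ with $J(x_k)\downarrow\inf_\Omega J$, and put $Mx:=(Ax,Lx)$. It suffices to show that $(Mx_k)$ is bounded and that $M(\Omega)$ is closed. Indeed, $(Mx_k)$ then has a cluster point $M\bar x$ with $\bar x\in\Omega$. Lower semicontinuity of $(y,u)\mapsto f(y)+\mu\Psi_B(u)$ gives $J(\bar x)\le\inf_\Omega J$.

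Under (iv), both properties follow from the compactness of $\Omega$.

Under (i)–(iii), $f$ and $\Psi$ are bounded below. By (3.3), the sequences $f(Ax_k)$ and $\Psi(Lx_k)$ are therefore bounded above. Coercivity of $\Psi$ bounds $(Lx_k)$. Under (i) and (ii), coercivity of $f$ bounds $(Ax_k)$. Under (iii), injectivity of $L$ bounds $(x_k)$ itself.

Finally, under (ii) and (iii) the linear map $M$ is injective, so $M(\Omega)$ is closed. Under (i), $M(\Omega)=M(D)+M(K)$ is the sum of a compact set and a closed set by Fact 1(e), so it is closed. ∎

### 3.2 Convergence of proximal splitting type algorithm

**Assumption 1** ([4, Assumption 1]). The data of Problem 1 satisfy:

(i) $f$ has a Lipschitz continuous gradient on $\mathcal Y$;

(ii) $(C_1)$ holds;

(iii) $\mathcal S\ne\emptyset$;

(iv) $\partial(J+\iota_\Delta\circ C)=\partial J+\partial(\iota_\Delta\circ C)$, $\ \partial(\Psi\circ L)=L^*\circ\partial\Psi\circ L$, and $\partial(\iota_\Delta\circ C)=C^*\circ\partial\iota_\Delta\circ C$.

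Part (a) of the next lemma is the three-point inequality mentioned in Remark 1(b). Part (b) serves only to supply a concrete value of the constant $\beta$ in Theorem 2.

**Lemma 1.**

(a) Let $\varphi:\mathcal H\to\mathbb R$ be convex and differentiable, and let $Q$ be a self-adjoint linear map such that
$$\varphi(h+r)\le\varphi(h)+\langle\nabla\varphi(h),r\rangle+\tfrac12\langle Qr,r\rangle\quad\text{for all }h,r.\tag{3.4}$$
Then, for all $h_1,h_2,r$,
$$\langle\nabla\varphi(h_1)-\nabla\varphi(h_2),\,h_1-h_2-r\rangle\ge-\tfrac14\langle Qr,r\rangle.\tag{3.5}$$

(b) Under Assumption 1(i)–(ii), every Lipschitz constant $\beta>0$ of $\nabla(f\circ A)$ is a Lipschitz constant of $\nabla d$.

*Proof.* See Appendix C. ∎

**Theorem 2** (Fixed point characterization and convergence [4, Theorem 2]). Let Assumption 1 hold, and let $\beta>0$ be a Lipschitz constant of $\nabla d$. Put $\mathcal H:=\mathcal X\times\mathcal Z\times\mathcal Z\times\mathcal W$. For $\sigma,\tau>0$, define $T:\mathcal H\to\mathcal H:(x,v,w,z)\mapsto(\xi,\zeta,\eta,\varsigma)$ by
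$$\begin{aligned}
\xi&:=x-\tfrac1\sigma\big[\nabla d(x)+\mu(L^*B^*Bv+L^*w+C^*z)\big],\\
\zeta&:=\operatorname{Prox}_{\frac\mu\tau\Psi}\big(v+\tfrac\mu\tau B^*B(L(2\xi-x)-v)\big),\\
\eta&:=\operatorname{Prox}_{\Psi^*}\big(w+L(2\xi-x)\big),\\
\varsigma&:=(\operatorname{Id}-\operatorname{Proj}_\Delta)\big(z+C(2\xi-x)\big).
\end{aligned}\tag{3.6}$$

(a) A point $x$ lies in $\mathcal S$ if and only if $0\in(F+G)(x,v,w,z)$ for some $(v,w,z)$, where
$$F(x,v,w,z):=\begin{pmatrix}\nabla d(x)\\ \mu B^*Bv\\0\\0\end{pmatrix},\qquad
G(x,v,w,z):=\mu\begin{pmatrix}L^*B^*Bv+L^*w+C^*z\\ \partial\Psi(v)-B^*BLx\\ \partial\Psi^*(w)-Lx\\ \partial\iota_\Delta^*(z)-Cx\end{pmatrix}.$$

(b) We have $\mathcal S=\Xi(\operatorname{Fix}T)$, where $\Xi(x,v,w,z):=x$.

(c) Put
$$\rho:=\frac1{\max\{\beta,\mu\|B\|^2\}},\qquad s:=\sigma-\mu\|L^*L+C^*C\|,\qquad b:=\mu\|B^*BL\|,$$
and suppose that
$$\tau>\frac1{2\rho},\qquad s>\frac{2\rho b^2+\tau}{2\rho\tau-1}.\tag{3.7}$$
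Then
$$P:=\begin{bmatrix}\sigma\operatorname{Id}&-\mu L^*B^*B&-\mu L^*&-\mu C^*\\-\mu B^*BL&\tau\operatorname{Id}&0&0\\-\mu L&0&\mu\operatorname{Id}&0\\-\mu C&0&0&\mu\operatorname{Id}\end{bmatrix}\succ0,\qquad\theta:=\frac{s+\tau}{\rho(s\tau-b^2)}\in(0,2),$$
and $T$ is $\frac2{4-\theta}$-averaged with respect to $\|\cdot\|_P$.

(d) Under (3.7), for every $h_0\in\mathcal H$, the iterates $h_{k+1}:=Th_k$ converge to a point of $\operatorname{Fix}T$. In particular, $\Xi(h_k)$ converges to a point of $\mathcal S$.

*Proof.* See Appendix D. ∎

(Note: we have corrected two evident misprints of [4], namely a missing adjoint in the first component of $G$ and a doubled $\iota$ in Assumption 1(iv).)

**Remark 2** (Comparison with the existing proof).

| Step | Tools in [4] | Replacement |
|---|---|---|
| Existence | Recession functions, weak coercivity, Auslender's theorem | The midpoint inequality (B.1) and Fact 1(e) |
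| Formula for $\partial J$ | Conjugate of $\Psi+\frac12\lVert B\cdot\rVert^2$, a relative interior lemma, qualified sum and chain rules | The two-sided bound (A.1) and Fact 2 |
| Smooth part | Generalized Hessians, the Baillon–Haddad theorem | Lemma 1 |
| $P\succ0$ and the constant $\theta$ | Schur complements, two nested block inversions, norm bounds for the blocks | The squares in (D.2) and (D.3) |
| Averagedness and convergence | Maximality of a sum, resolvents, composition of averaged maps, the Krasnosel'skiĭ–Mann theorem | The inequality (D.5) |

**Remark 3** (Choice of $(\sigma,\tau)$). For $\tau>\frac1{2\rho}$, the second condition in (3.7) reads $(s-\frac1{2\rho})(\tau-\frac1{2\rho})>b^2+\frac1{4\rho^2}$. Put $\gamma:=\mu\|B\|^2$. The same proof shows that $P\succ0$, that $T$ is averaged and that (d) holds under the weaker condition
$$\tau>\tfrac\gamma2,\qquad\big(s-\tfrac\beta2\big)\big(\tau-\tfrac\gamma2\big)>b^2\tag{3.8}$$
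(see the end of Appendix D). This is the analogue for $T$ of the step size condition of Lorenz and Pock [12, Theorem 5].

## 4 Conclusion

We have reproved the existence and convergence theorems of [4] at full strength, using only Facts 1 and 2. Existence reduces to the comparison $J_0\le3J+c$. The averagedness constant comes from a quadratic form in two real variables, and the same inequality that gives averagedness also gives convergence.

## Appendix A. Proof of Proposition 1

**(Proof of (a))** The function minimized in (1.2) is coercive and belongs to $\Gamma_0(\mathcal Z)$. Facts 1(a) and 2 therefore give (3.1), and $E$ is finite.

Fix $v\in V(u)$ and put $p:=B(u-v)$, so that $B^*p\in\partial\Psi(v)$. For all $r,v'\in\mathcal Z$,
$$\begin{aligned}
\Psi(v')&\ge\Psi(v)+\langle p,B(v'-v)\rangle,\\
\tfrac12\|B(u+r-v')\|^2&\ge\tfrac12\|p\|^2+\langle p,B(r+v-v')\rangle.
\end{aligned}$$
Adding these and minimizing over $v'$ gives the left inequality in
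$$0\le E(u+r)-E(u)-\langle B^*p,r\rangle\le\tfrac12\|Br\|^2.\tag{A.1}$$
The right inequality is $E(u+r)\le\Psi(v)+\frac12\|p+Br\|^2$. Hence $E$ is differentiable, with $\nabla E(u)=B^*p$.

Since $E$ is finite and continuous, $\Psi_B$ is lower semicontinuous with the same domain as $\Psi$. Taking $v=u$ in (1.2) gives $E\le\Psi$, so $\Psi_B\ge0$.

**(Proof of (b))** By (a), $J$ is proper and lower semicontinuous. Expanding the square in (1.2) gives
$$J(x)=d(x)+\mu\Psi(Lx)+\mu\max_{v\in\operatorname{dom}\Psi}\Big[\langle BLx,Bv\rangle-\Psi(v)-\tfrac12\|Bv\|^2\Big].$$
The last term is a maximum of affine functions of $x$, so $J$ is convex under $(C_1)$.

If $f$ is differentiable, apply Fact 2 with $\varphi=\mu\Psi\circ L$ and $g=f\circ A-\mu E\circ L$. This yields (3.2), because for $v\in V(Lx)$,
$$\nabla g(x)=\nabla(f\circ A)(x)-\mu L^*B^*B(Lx-v)=\nabla d(x)+\mu L^*B^*Bv.\qquad∎$$

## Appendix B. Proof of Proposition 2

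Put $g:=f\circ A$ and fix $\hat x\in\operatorname{dom}(\Psi\circ L)$. By the parallelogram law, the inequality $d(x)+d(\hat x)\ge2d(\frac{x+\hat x}2)$ reads
$$\tfrac\mu4\|BL(x-\hat x)\|^2\le g(x)+g(\hat x)-2g\big(\tfrac{x+\hat x}2\big).\tag{B.1}$$
Taking $v=L\hat x$ in (1.2), we obtain
$$\mu E(Lx)\le\mu\Psi(L\hat x)+\tfrac\mu2\|BL(x-\hat x)\|^2\le2g(x)+c,$$
where $c:=\mu\Psi(L\hat x)+2g(\hat x)-4\inf g$. Since $\Psi_B\ge0$, we have $g\le J$. Therefore $J_0=J+\mu E\circ L\le3J+c$. ∎

## Appendix C. Proof of Lemma 1

**(Proof of (a))** Put $p_1:=h_1-r/2$ and $p_2:=h_2+r/2$, and let $\{i,j\}=\{1,2\}$. Bound $\varphi(p_i)$ above by (3.4) at $h_i$, and bound $\varphi(p_j)$ below by the tangent plane at $h_i$. This gives
$$\varphi(p_i)-\varphi(p_j)\le\langle\nabla\varphi(h_i),p_i-p_j\rangle+\tfrac18\langle Qr,r\rangle.$$
The sum of these two inequalities is (3.5).

**(Proof of (b))** By Fact 1(d), $f\circ A$ satisfies (3.4) with $Q=\beta\operatorname{Id}$. So does $d$, because $d-f\circ A$ is concave. Put $p:=\nabla d(x_1)-\nabla d(x_2)$ and take $r=2p/\beta$ in (3.5). Then $\|p\|^2\le\beta\langle p,x_1-x_2\rangle\le\beta\|p\|\,\|x_1-x_2\|$. ∎

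## Appendix D. Proof of Theorem 2

**(Proof of (a))** The set $\partial\iota_\Delta(Cx)$ is invariant under positive scaling. By Assumption 1(iv), we therefore have $x\in\mathcal S$ exactly when $0\in\partial J(x)+\mu C^*\partial\iota_\Delta(Cx)$.

Insert (3.2) and the chain rule for $\Psi\circ L$, and recall that $V(Lx)\neq\emptyset$. The condition becomes the existence of $v,w,z$ with
$$\nabla d(x)+\mu(L^*B^*Bv+L^*w+C^*z)=0,\quad v\in V(Lx),\quad w\in\partial\Psi(Lx),\quad z\in\partial\iota_\Delta(Cx).$$
By (3.1) and Fact 1(b), these are the four rows of $0\in(F+G)(x,v,w,z)$.

**(Proof of (b))** Let $h=(x,v,w,z)$ and $h^+=(\xi,\zeta,\eta,\varsigma)$. By Fact 1(c), the equations (3.6) are equivalent to
$$\begin{aligned}
\sigma(x-\xi)&=\nabla d(x)+\mu(L^*B^*Bv+L^*w+C^*z),\\
\tau(v-\zeta)+\mu B^*B(L(2\xi-x)-v)&\in\mu\,\partial\Psi(\zeta),\\
w-\eta+L(2\xi-x)&\in\partial\Psi^*(\eta),\\
z-\varsigma+C(2\xi-x)&\in\partial\iota_\Delta^*(\varsigma).
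\end{aligned}$$
Multiply the last two rows by $\mu$ and rearrange. With the block operator $P$ of (c), which is defined for all $\sigma,\tau>0$, we obtain
$$h^+=Th\iff P(h-h^+)-Fh\in Gh^+.\tag{D.1}$$
Taking $h^+=h$ shows that the fixed points of $T$ are the zeros of $F+G$. Now apply (a).

**(Proof of (c))** *Step 1: the metric.* Condition (3.7) gives $s>0$ and $2\rho(s\tau-b^2)>s+\tau$, so $0<\theta<2$.

For $r=(x,v,w,z)$, put $p:=\|x\|$ and $q:=\|v\|$. Completing the squares in $w$ and $z$ gives
$$\begin{aligned}
\langle Pr,r\rangle&=\sigma p^2-\mu\langle(L^*L+C^*C)x,x\rangle-2\mu\langle B^*BLx,v\rangle+\tau q^2\\
&\qquad+\mu\|w-Lx\|^2+\mu\|z-Cx\|^2\\
&\ge sp^2-2bpq+\tau q^2+\mu\|w-Lx\|^2+\mu\|z-Cx\|^2.
\end{aligned}\tag{D.2}$$
The identity
$$(s+\tau)(sp^2-2bpq+\tau q^2)=(s\tau-b^2)(p^2+q^2)+(sp-bq)^2+(bp-\tau q)^2\tag{D.3}$$
then yields
$$\langle Pr,r\rangle\ge\frac{\|x\|^2+\|v\|^2}{\rho\theta}+\mu\|w-Lx\|^2+\mu\|z-Cx\|^2.\tag{D.4}$$
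The right side vanishes only at $r=0$, so $P\succ0$.

*Step 2: the operators $F$ and $G$.* The map $F$ is the gradient of the convex function $\varphi(x,v,w,z):=d(x)+\frac\mu2\|Bv\|^2$. For every $h\in\mathcal H$ and $r=(x,v,w,z)$, Fact 1(d) and (D.4) give
$$\varphi(h+r)-\varphi(h)-\langle Fh,r\rangle\le\tfrac\beta2\|x\|^2+\tfrac\mu2\|Bv\|^2\le\frac{\|x\|^2+\|v\|^2}{2\rho}\le\tfrac\theta2\|r\|_P^2.$$
Thus Lemma 1(a) applies with $Q=\theta P$.

The operator $G$ is monotone, because it is a skew-adjoint linear map plus a product of subdifferentials.

*Step 3: averagedness.* For $h,h'\in\mathcal H$, put
$$a:=h-h',\qquad r:=(h-Th)-(h'-Th'),$$
so that $Th-Th'=a-r$. Apply (D.1) at $h$ and at $h'$. Monotonicity of $G$, followed by (3.5), gives
$$\langle r,a-r\rangle_P\ge\langle Fh-Fh',a-r\rangle\ge-\tfrac\theta4\|r\|_P^2.$$
With $\kappa:=2-\theta/2>1$, this says $2\langle a,r\rangle_P\ge\kappa\|r\|_P^2$. Hence
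$$\|a-tr\|_P^2\le\|a\|_P^2-t(\kappa-t)\|r\|_P^2\qquad\text{for all }t\ge0.\tag{D.5}$$
At $t=\kappa$, this shows that $R:=\operatorname{Id}-\kappa(\operatorname{Id}-T)$ is nonexpansive for $\|\cdot\|_P$. Since $T=(1-\frac1\kappa)\operatorname{Id}+\frac1\kappa R$ and $\frac1\kappa=\frac2{4-\theta}$, part (c) follows.

**(Proof of (d))** By (b) and Assumption 1(iii), $\operatorname{Fix}T\ne\emptyset$. For every $h^\diamond\in\operatorname{Fix}T$, inequality (D.5) with $t=1$ gives
$$\|h_{k+1}-h^\diamond\|_P^2\le\|h_k-h^\diamond\|_P^2-(\kappa-1)\|h_k-Th_k\|_P^2.$$
So $(h_k)$ is bounded, and summing over $k$ shows that $h_k-Th_k\to0$. Let $\bar h$ be a cluster point of $(h_k)$. Since $T$ is continuous, $\bar h\in\operatorname{Fix}T$.

Now take $h^\diamond=\bar h$. The sequence $\|h_k-\bar h\|_P$ is nonincreasing and has a subsequence tending to $0$. Therefore $h_k\to\bar h$, and $\Xi(h_k)\to\Xi(\bar h)\in\mathcal S$. ∎

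**(Proof of Remark 3)** Under (3.8), choose $\theta'\in(0,2)$ so close to $2$ that $\tau>\gamma/\theta'$ and $(s-\beta/\theta')(\tau-\gamma/\theta')>b^2$. Then
$$sp^2-2bpq+\tau q^2>\frac{\beta p^2+\gamma q^2}{\theta'}\qquad\text{for }(p,q)\ne(0,0).$$
Together with (D.2), this gives $P\succ0$ and $\beta\|x\|^2+\mu\|Bv\|^2\le\theta'\|r\|_P^2$ for $r=(x,v,w,z)$. So Lemma 1(a) applies to $\varphi$ with $Q=\theta'P$. Step 3 and the proof of (d) then hold with $\theta'$ in place of $\theta$. ∎
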